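\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm,geometry,setspace,natbib,booktabs,hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{The Value of Information Design in Efficient Dominant-Strategy Auctions of Substitutes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{titlepage}
\maketitle
\onehalfspacing

\begin{abstract}
An administrator allocates $m$ units of each of $k$ goods among $n\geq 2$ agents with strong substitutes valuations whose marginal values are integers between $0$ and $B$. We determine how many bits an exactly efficient dynamic mechanism must elicit if truth-telling is to be a dominant strategy. For fixed $n$ and $k$, for $B$ at least a fixed polynomial in $m$, and up to a factor $O(\log^2 B)$, the answer is $m^k$ when bids are public and $m^{k-1}$ when the administrator designs each agent's information flow. The saving is attained by an auction that bisects the price space and conceals the bids. With two agents it charges exact Vickrey payments. With three or more, keeping every realized payment within $\varepsilon mB$ of the Vickrey payment raises the answer to $m^{k-1}+\min\{m,\varepsilon^{-1/2}\}^k$, so exact Vickrey payments forfeit the saving. The lower bounds for designed flows allow arbitrary private messages and hidden randomization.
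\end{abstract}
\setcounter{page}{0}
\thispagestyle{empty}
\end{titlepage}

\onehalfspacing

\section{Introduction}

Dynamic auctions are valued in large part because they ask for less information than sealed-bid auctions do \citep{Ausubel2004,Ausubel2006,NS2006,HH2022,LL2026}. The saving usually comes with a weaker incentive guarantee. A question adapted to earlier bids tells its recipient something about those bids, and she may react to what she learns. Truth-telling then remains an ex post equilibrium but need not be a dominant strategy.

\citet{CW2022} supply a language for this problem. In a gradual mechanism, agents report successively smaller sets of types to an administrator, who controls what each of them hears about the others. Chew and Wang show that the resulting information flows determine the mechanism up to behavioral equivalence in the sense of \citet{BLM2020}. The flows therefore determine whether truth-telling is dominant. Their paper closes by asking how information flows should be managed.

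We answer this question quantitatively in the standard setting for dynamic auctions. There are $m$ units of each of $k$ goods, valuations are strong substitutes, and marginal values are integers between $0$ and $B$. We ask how many bits the administrator must elicit to allocate the goods efficiently in dominant strategies. The table gives the answer up to a factor $O(\log^2B)$, when the numbers of agents and goods are fixed and $B$ is at least a fixed polynomial in $m$.

\begin{center}
\begin{footnotesize}
\begin{tabular}{l l c c}
\toprule
Information flow & Payments & Two agents & Three or more agents\\
\midrule
Public bids & Unrestricted & $m^k$ & $m^k$\\
Designed & Unrestricted & $m^{k-1}$ & $m^{k-1}$\\
Designed & Within $\varepsilon mB$ of Vickrey & $m^{k-1}$ & $m^{k-1}+\min\{m,\varepsilon^{-1/2}\}^k$\\
Designed & Vickrey & $m^{k-1}$ & $m^k$\\
\bottomrule
\end{tabular}
\end{footnotesize}
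\end{center}

A valuation is a $k$-dimensional array, and information design saves exactly one of its dimensions. The saving is achieved as follows.

\begin{quote}
The administrator keeps a box of candidate market-clearing prices. In each round she cuts the box in half, and every agent privately reports the utility she could obtain at the prices along the cut. The administrator announces a half that contains a clearing price, and nothing else. When one price is left, she allocates the goods and charges Groves payments.
\end{quote}

Agents learn a great deal in this auction, including the clearing price. But before an agent hears which half was kept, she has committed herself on the common boundary of the two halves. Her plans for all possible announcements then fit together into one convex function, and this makes truth-telling dominant for her rivals. Conversely, we show that a commitment of this size is unavoidable, however the administrator words or randomizes her messages.

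A further obstacle appears with three agents. The Vickrey payment of agent 2 depends on a part of agent 1's valuation that is selected by agent 3, and the payment of agent 3 on a part selected by agent 2. If agent 1 is told either selection first, she can use the other part to reward or punish the agent who made it. So she must report a large share of her valuation before she is told much about either.

The closest work is \citet{DRV2022}. For public bids and payments normalized to zero on the empty bundle, they show that efficiency in dominant strategies requires $\Omega(m\log m)$ bits for identical units ($k=1$) and exponentially many bits for distinct gross substitutes ($m=1$). \citet{Qiu2026} proves hardness of approximation, also for public bids. Dobzinski et al.\ leave the study of private channels open. We find that their two bounds fare differently there. For identical units, $O(\log^2m)$ bits per agent suffice when $B$ is polynomial in $m$. For distinct gross substitutes, $2^k/k^{O(1)}$ bits remain necessary under every information flow and every payment rule. The communication cost of incentives was introduced by \citet{FS2009}, and \citet{RSTWZ2021} separate dominant-strategy from ex post implementation in a specially constructed domain, in a model that allows hidden information.

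Concealment is known to secure dominance in the ascending auction of \citet{Ausubel2004}, in certain menu mechanisms \citep{MZ2022}, and in the single-item bisection auction of \citet{GHMV2007}. Our auction combines bisection with the Lyapunov function of \citet{Ausubel2006}. \citet{WZ2025} characterize when truth-telling is dominant in a given gradual mechanism, and \citet{MNO2026} study how feedback affects the simplicity of multi-unit auctions. Our concern is the least elicitation attainable over all flows.

\section{Dominance in Dynamic Auctions}

There is a set $N$ of $n\geq2$ agents. The set of bundles is $X=\{0,\dots,m\}^k$ and the supply is $M=(m,\dots,m)$. We write $e_j$ for the $j$th unit vector and $|x|=\sum_j|x_j|$. The distance between bundles $x$ and $y$ is $|x-y|$. It is convenient to set $x_0=-\sum_{j=1}^kx_j$ and $e_0=0$.

\begin{definition}
A function $v$ on a box in $\ZZ^k$ is \textbf{M$^\natural$-concave} if, for all $x,y$ in the box and every $j\in\{0,\dots,k\}$ with $x_j>y_j$, there is $l\in\{0,\dots,k\}$ with $x_l<y_l$ such that
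\[v(x)+v(y)\leq v(x-e_j+e_l)+v(y+e_j-e_l).\]
\end{definition}

The type space $\Theta_i$ of each agent consists of all M$^\natural$-concave $v:X\to\ZZ$ with $v(0)=0$ whose marginal values $v(x+e_j)-v(x)$ lie in $\{0,\dots,B\}$.\footnote{M$^\natural$-concavity is the strong substitutes condition of \citet{MS2009}; see \citet{ST2015}. It means decreasing marginal values when $k=1$ and gross substitutes when $m=1$.} An allocation is a list of bundles $(x^i)_{i\in N}$ with sum $M$. An agent who receives $x^i$ and pays $t_i$ has utility $v_i(x^i)-t_i$. An allocation is efficient if it maximizes $\sum_iv_i(x^i)$. The Vickrey payment of agent $i$ at an efficient allocation is
\[W_{-i}-\sum_{i'\neq i}v_{i'}(x^{i'}),\]
where $W_{-i}$ is the largest welfare the other agents can obtain from $M$.

A \textit{gradual mechanism} $G$ is a finite dynamic game form with perfect recall, possibly with simultaneous moves, in which actions are sets of types. Let $\Theta_i(h)$ be the last action of agent $i$ in history $h$, or $\Theta_i$ if she has not moved. It is constant on each of her information sets $\hh$, and her available actions there form a partition of $\Theta_i(\hh)$. Every terminal history specifies an allocation and payments.

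We extend the model of \citet{CW2022} by allowing an initial chance move with finitely many realizations, each of positive probability. Agents learn about it only through their information sets. A strategy is \textit{truthful} for $v_i$ if it chooses the action containing $v_i$ whenever there is one. Given the chance realization with which $h$ begins, truthful play of a type profile reaches $h$ if and only if $v_i\in\Theta_i(h)$ for every $i$.

\begin{definition}
A gradual mechanism is \textbf{admissible} if:
\begin{enumerate}
\item for every agent and type, truthful play maximizes expected utility against every strategy profile of the other agents;
\item at every type profile and chance realization, truthful play yields an efficient allocation.
\end{enumerate}
An admissible mechanism is \textbf{$\varepsilon$-Vickrey} if, at every type profile and chance realization, each payment under truthful play is within $\varepsilon mB$ of the Vickrey payment. A mechanism has \textbf{public bids} if it has no chance move and all its information sets are singletons.
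\end{definition}

Public bids permit simultaneous moves, so the sealed-bid Vickrey auction is included. The scale $mB$ is the largest possible value of the whole supply of one good.

A choice among $a$ actions elicits $\log_2a$ bits. The \textit{cost} of a mechanism is the expected number of bits elicited under truthful play, maximized over type profiles. The administrator's messages are free.\footnote{Restricting attention to gradual mechanisms loses nothing. Take any finite game form with perfect recall and dominant pure strategies, delete the histories that no type profile reaches, and label each remaining action by the types that reach and choose it. This preserves dominance and does not raise the cost.}

\section{Information Flows under Dominance}

This section studies the information flow of a single agent, say agent 1. Let $\hh$ be one of her information sets and let $\theta$ be a type profile of the others. Define the \textit{likelihood} $r_\theta(\hh)$ as the probability that truthful play of $(v,\theta)$ passes through $\hh$, where $v\in\Theta_1(\hh)$. The set of chance realizations at which this happens does not depend on the choice of $v$. Without chance, $\theta\mapsto r_\theta(\hh)$ is the indicator of the set $\Theta_{-1}(\hh)$ of \citet{CW2022}. Thus $\Theta_1(\hh)$ records what agent 1 has said, and the likelihood records what she has heard.

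The first proposition limits what she can have heard, given what she has not yet said. It adapts the contingent strategies of \citet{RSTWZ2021} and \citet{DRV2022} to private and noisy messages.

\begin{proposition}\label{prop:switch}
Let $G$ be admissible and $v,v'\in\Theta_1(\hh)$. Let $\theta$ and $\theta'$ differ only in the type of agent $i$, which is $w$ in $\theta$ and $w'$ in $\theta'$. Write $r=r_\theta(\hh)$, $r'=r_{\theta'}(\hh)$ and $\Delta=w-w'$.
\begin{enumerate}
\item Suppose agent $i$ surely receives $y^0$ at $(v,\theta)$ and $(v,\theta')$, receives $y$ at $(v',\theta)$, and receives $y'$ at $(v',\theta')$. Then
\[r\,[\Delta(y)-\Delta(y^0)]\geq r'\,[\Delta(y')-\Delta(y^0)].\]
\item Suppose agent $i$ surely receives one and the same bundle at all four profiles. Suppose also that, at both $\theta$ and $\theta'$ and at every chance realization, replacing $v$ by $v'$ lowers her payment by an amount in $[d,d']$. Then $rd\leq r'd'$.
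\end{enumerate}
\end{proposition}

\begin{proof}
Let agent 1 use the \textit{switching strategy}: she is truthful for $v'$ at $\hh$ and its successors, and truthful for $v$ elsewhere. Against truthful play of $\theta$, this yields the outcome of $(v',\theta)$ when $\hh$ is reached, which has probability $r$, and the outcome of $(v,\theta)$ otherwise. The same holds for $\theta'$ with probability $r'$.

For the first claim, neither $w$ nor $w'$ may gain by imitating the other. When the two inequalities are added, the expected payments cancel. So the expectation of $\Delta$ at agent $i$'s bundle is at least as large under report $w$ as under report $w'$. This is the stated inequality.

For the second claim, reports $w$ and $w'$ give the same bundle, so they must give the same expected payment. This is true both when agent 1 is truthful for $v$ and when she switches. Hence switching lowers the expected payment by the same amount under both reports. That amount is at least $rd$ and at most $r'd'$.
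\end{proof}

The second proposition turns such restrictions into a bound on cost. In it, $E(P)$ stands for the profiles that the administrator may single out once agent 1 has reported the set $P$.

\begin{proposition}\label{prop:cost}
Let $\mu$ be a distribution on $\Theta_1$, let $\Xi$ be a nonempty set of type profiles of the other agents, and let $s\geq0$. Assign a set $E(P)\subseteq\Xi$ to each $P\subseteq\Theta_1$, with $E(\Theta_1)=\varnothing$ and with $E(P')\supseteq E(P)$ whenever $P'\subseteq P$. Suppose that:
\begin{enumerate}
\item $r_\theta(\hh)\leq2r_{\theta'}(\hh)$ for every information set $\hh$ of agent 1 and all $\theta,\theta'\in\Xi\setminus E(\Theta_1(\hh))$;
\item $\theta\in E(\Theta_1(z))$ whenever $\theta\in\Xi$ and truthful play of some $(v,\theta)$ ends at $z$;
\item $\mu(P)\leq2^{-s}$ whenever $|E(P)|\geq|\Xi|/5$.
\end{enumerate}
Then the cost of $G$ is at least $s/2$.
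\end{proposition}

\begin{proof}
Fix $v$ and draw $\theta$ uniformly from $\Xi$. For an information set $\hh$ with $v\in\Theta_1(\hh)$, put $E_{\hh}=E(\Theta_1(\hh))$ and $E^+_{\hh}=E(a)$, where $a$ is the action at $\hh$ that contains $v$. Call $\hh$ \textit{early} if $|E^+_{\hh}|<|\Xi|/5$. Let $\bar r(\hh)$ be the probability of reaching $\hh$, which is the average of $r_\theta(\hh)$ over $\Xi$. If $\hh$ is early and $\theta\notin E_{\hh}$, the first condition gives $\bar r(\hh)\geq\frac45\cdot\frac12\,r_\theta(\hh)$.

By the second condition, every play passes through exactly one $\hh$ with $\theta\in E^+_{\hh}\setminus E_{\hh}$. The probability that this information set is early equals
\[\sum_{\hh\text{ early}}\ \sum_{\theta\in E^+_{\hh}\setminus E_{\hh}}\frac{r_\theta(\hh)}{|\Xi|}\ \leq\ \frac52\sum_{\hh\text{ early}}\bar r(\hh)\,\frac{|E^+_{\hh}\setminus E_{\hh}|}{|\Xi|}\ \leq\ \frac12.\]
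The last step holds because, along any play, the sets $E^+_{\hh}\setminus E_{\hh}$ at early information sets are disjoint and have fewer than $|\Xi|/5$ elements in total. So with probability at least $1/2$ the terminal history $z$ has $|E(\Theta_1(z))|\geq|\Xi|/5$, and hence $\mu(\Theta_1(z))\leq2^{-s}$.

Now draw $v$ independently from $\mu$, and let $c(z)$ be the number of bits elicited from agent 1 on the way to $z$. Given $\theta$ and the chance realization, the sets $\Theta_1(z)$ at the reachable terminal histories partition $\Theta_1$. Moreover $\sum_z2^{-c(z)}=1$, since $2^{-c(z)}$ is the probability of $z$ when agent 1 chooses uniformly at random. Gibbs' inequality gives
\[\mathbb{E}\,c(z)\geq\mathbb{E}\,[-\log_2\mu(\Theta_1(z))]\geq s/2.\qedhere\]
\end{proof}

The proof bounds the entropy of agent 1's final report. It therefore bounds her loss of privacy to the administrator as well as the length of her messages.

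\section{Concealed Bisection and Optimal Elicitation}

For a price vector $p\in\ZZ^k$, define the indirect utility and the Lyapunov function by
\[V_i(p)=\max_{x\in X}\,[v_i(x)-p\cdot x],\qquad L(p)=\sum_iV_i(p)+p\cdot M.\]
A bundle attaining the first maximum is \textit{demanded} at $p$. For a box $Q\subseteq\ZZ^k$, let $\widehat Q$ be the box enlarged by one in both directions of every coordinate, and write $\widehat p$ when $Q=\{p\}$. Let $\Pi=\{0,\dots,B\}^k$. We use the following standard properties, which are justified in \ref{sec:facts}.

\begin{proposition}\label{prop:prices}
\leavevmode
\begin{enumerate}
\item Each $V_i$, and hence $L$, satisfies the midpoint inequality
\begin{equation}\label{eq:mid}
F(p)+F(p')\geq F\big(\lceil(p+p')/2\rceil\big)+F\big(\lfloor(p+p')/2\rfloor\big).
\end{equation}
A bundle $x$ is demanded at $p$ if and only if $p$ minimizes $p'\mapsto V_i(p')+p'\cdot x$.
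\item $L$ has a minimizer, and all its minimizers lie in $\Pi$. At each of them, the efficient allocations are exactly those in which every agent's bundle is demanded.
\item Let $F$ be a function on a box that satisfies \eqref{eq:mid} whenever $\|p-p'\|_\infty\leq2$. If $p$ minimizes $F$ on the part of $\widehat p$ inside the box, then it minimizes $F$ on the box.
\end{enumerate}
\end{proposition}

In the next definition, to report a statistic of one's type means to choose, among the types consistent with one's earlier reports, a nonempty class on which the statistic has a given value. This consistency requirement is the auction's activity rule.

\begin{definition}
Fix a statistic $\sigma$ of a type and real-valued functions $(g_i)_{i\in N}$. The \textbf{concealed bisection auction} proceeds as follows.
\begin{enumerate}
\item The agents simultaneously report $\sigma_i=\sigma(v_i)$. Set $Q=\Pi$.
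\item While $Q$ has more than one point, take the first coordinate $j$ that varies on $Q$. Cut $Q$ as evenly as possible, by a fixed rule, into $Q^-=\{p\in Q:p_j\leq c\}$ and $Q^+=\{p\in Q:p_j\geq c+1\}$. The agents simultaneously report $V_i$ on $\widehat{Q^-}\cap\widehat{Q^+}$. With $\phi(a)=\min\{L(p):p\in Q,\ p_j=a\}$, replace $Q$ by $Q^-$ if $\phi(c)\leq\phi(c+1)$, and by $Q^+$ otherwise.
\item When $Q=\{p\}$, the agents simultaneously report $V_i$ on $\widehat p$. Choose the first allocation, in a fixed order, in which every agent's bundle is demanded at $p$. Agent $i$ pays
\[g_i(\sigma_{-i})-\sum_{i'\neq i}\big[V_{i'}(p)+p\cdot x^{i'}\big].\]
\end{enumerate}
Throughout, an agent observes only her own reports and the successive boxes.
\end{definition}

\begin{proposition}\label{prop:bisection}
The concealed bisection auction is admissible. Under truthful play, agent $i$ pays $g_i(\sigma_{-i})-\sum_{i'\neq i}v_{i'}(x^{i'})$. If $B\geq2km$, the second and third steps cost $O(nk(m+1)^{k-1}\log^2B)$.
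\end{proposition}

\begin{proof}
\textit{Efficiency.} The reports in a round determine $\phi(c)$ and $\phi(c+1)$. By \eqref{eq:mid}, $\phi(a-1)+\phi(a+1)\geq2\phi(a)$, so the retained half contains a minimizer of $L$ over $Q$. The final price $p$ therefore minimizes $L$. By the first and third parts of Proposition \ref{prop:prices}, the values of $V_i$ on $\widehat p$ determine the bundles demanded at $p$. By the second part, the last step is well defined and efficient. The payment formula follows because $V_{i'}(p)+p\cdot x^{i'}=v_{i'}(x^{i'})$ for a demanded bundle.

\textit{Every strategy defines one function.} Fix any pure strategy of an agent $i'$. Her information consists of the current box and her own reports. Going down the binary tree of boxes, her strategy therefore assigns a report to every box that it allows to be reached. At the other boxes, assign any report consistent with those above it. For each $p\in\Pi$, the reports on the branch leading to $\{p\}$ are those of some type. Let $V^p$ be its indirect utility.

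Two distinct prices $p,p'\in\Pi$ lie in opposite halves of some box $Q$ of the tree. Then $\widehat p\cap\widehat{p'}\subseteq\widehat{Q^-}\cap\widehat{Q^+}$, and the report at $Q$ belongs to both branches. So $V^p$ and $V^{p'}$ agree on $\widehat p\cap\widehat{p'}$. Consequently there is one function $U_{i'}$ on $\widehat\Pi$ that agrees with $V^p$ on $\widehat p$ for every $p\in\Pi$. Any two points of $\widehat\Pi$ at sup-distance at most two lie in a common $\widehat p$ with $p\in\Pi$, and so do their rounded midpoints. Hence $U_{i'}$ satisfies \eqref{eq:mid} for all such pairs.

\textit{Dominance.} Fix agent $i$ and pure strategies of the others. These determine the functions $U_{i'}$ and the number $g_i(\sigma_{-i})$, whatever agent $i$ does. Suppose her truthful play leads to price $p$. She then receives a bundle she demands at $p$, so her utility plus $g_i(\sigma_{-i})$ equals
\begin{equation}\label{eq:truth}
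V_i(p)+\sum_{i'\neq i}U_{i'}(p)+p\cdot M.
\end{equation}
Suppose another strategy leads to price $p'$ and allocation $(x^{i'})_{i'\in N}$. For $i'\neq i$, the bundle $x^{i'}$ is demanded at $p'$ according to the reports of $i'$. So $p'$ minimizes $\pi\mapsto U_{i'}(\pi)+\pi\cdot x^{i'}$ on $\widehat{p'}$, and by the third part of Proposition \ref{prop:prices} on all of $\widehat\Pi$. The deviating utility plus $g_i(\sigma_{-i})$ is therefore
\[v_i(x^i)+\sum_{i'\neq i}\big[U_{i'}(p')+p'\cdot x^{i'}\big]\leq V_i(p)+p\cdot x^i+\sum_{i'\neq i}\big[U_{i'}(p)+p\cdot x^{i'}\big],\]
and the right side equals \eqref{eq:truth}.

\textit{Cost.} The values of $V_i$ on a hyperplane $p_j=a$, with $a\geq-1$, are determined by the $(m+1)^{k-1}$ integers $\max_{x_j}[v_i(x_j,x_{-j})-ax_j]$. Each lies between $0$ and $kmB+m$. Every report after the first concerns at most three such hyperplanes, and each agent makes at most $k\lceil\log_2(B+1)\rceil+1$ of these reports.
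\end{proof}

We can now compare this auction with all other mechanisms. Say that a class of mechanisms has \textit{order} $f$ if every member costs at least $af$ and some member costs at most $a'f\log^2B$, where $a,a'>0$ depend only on $n$ and $k$. When $\varepsilon=0$, read $\varepsilon^{-1/2}$ as infinity.

\begin{theorem}
There is an absolute constant $C$ such that the following hold for all $n\geq2$, $k,m\geq1$, $B\geq(2km)^C$ and $\varepsilon\in[0,1]$.
\begin{enumerate}
\item The admissible mechanisms with public bids have order $m^k$.
\item The admissible mechanisms have order $m^{k-1}$. For $k\geq2$, each of them costs at least
\[\frac{(m+1)^{k-1}}{60k(2k+1)^{16}}.\]
\item The $\varepsilon$-Vickrey mechanisms have order $m^{k-1}$ if $n=2$, and order
\[m^{k-1}+\min\{m,\varepsilon^{-1/2}\}^k\]
if $n\geq3$.
\end{enumerate}
The upper bounds are attained without chance moves and without charging any agent more than her Vickrey payment.
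\end{theorem}

\begin{proof}
We begin with the upper bounds. There are at most $(B+1)^{(m+1)^k}$ types, so the sealed-bid Vickrey auction costs $O(m^k\log B)$. This gives the upper bound in the first part. Proposition \ref{prop:bisection}, with $\sigma$ constant and $g_i=0$, gives the one in the second. For two agents, take $\sigma(v)=v(M)$ and let $g_i$ be the other agent's opening report. The payments are then exactly the Vickrey payments.

Let $n\geq3$. If $\varepsilon^{-1/2}\geq m$, use sealed bids. Otherwise we choose a coarse opening report. First, every type $v$ demands each bundle $x$ at some price in $\Pi$. Indeed, against a single rival with valuation $y\mapsto B\sum_j\min\{y_j,m-x_j\}$, it is efficient to give $x$ to $v$, and Proposition \ref{prop:prices} applies. So, if $V$ is the indirect utility of $v$, the function $x\mapsto\min_{p\in\Pi}[V(p)+p\cdot x]$ extends $v$ concavely to $[0,m]^k$. After dividing arguments by $m$ and values by $mB$, this extension is bounded by $k$ and is $k$-Lipschitz.

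By the theorem of \citet{Bronshtein1976}, the concave functions on $[0,1]^k$ with these bounds can be covered by $\exp(O(\eta^{-k/2}))$ sup-norm balls of radius $\eta\in(0,1]$, with a constant depending only on $k$. Hence the types can be partitioned into $\exp(O(\varepsilon^{-k/2}))$ classes of diameter at most $\varepsilon mB/n$. Let $\sigma(v)$ be the class of $v$. Let $g_i$ be the largest welfare of the other agents when each is assigned the pointwise minimum of her class. Then $W_{-i}-\varepsilon mB\leq g_i\leq W_{-i}$, and Proposition \ref{prop:bisection} gives the remaining upper bound.

We turn to the lower bounds. No allocation is efficient at all profiles, so after each chance realization there is a first nontrivial choice, and every profile reaches it. Thus every admissible mechanism costs at least one bit. This settles each case in which the claimed order is bounded by a function of $k$. \ref{sec:all} proves the explicit bound in the second part. \ref{sec:three} proves that an $\varepsilon$-Vickrey mechanism with $n\geq3$ costs $\Omega(\min\{m,\varepsilon^{-1/2}\}^k)$. Together these give the lower bounds in the third part. \ref{sec:public} proves the lower bound in the first part.
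\end{proof}

Two consequences deserve emphasis. For identical units and $B$ polynomial in $m$, concealment reduces elicitation exponentially, from $\Omega(m)$ bits to $O(\log^2m)$ bits per agent. For $k$ distinct items, the explicit bound is $2^k/k^{O(1)}$. When $B$ is polynomial in $k$, no information flow then improves on sealed bids by more than a factor polynomial in $k$, for a fixed number of agents.

The third part also describes a trade-off between elicitation and revenue. With $g_i=0$ the administrator pays the agents, and the opening report is what lets her recover this money. For $n\geq3$, she keeps the whole saving by accepting a shortfall of $\varepsilon mB$ per agent with $\varepsilon=m^{-2(k-1)/k}$. Once $\varepsilon\leq m^{-2}$, she can do essentially no better than sealed bids.\footnote{It matters that realized payments are constrained. To match Vickrey payments only in expectation, run sealed bids with probability $m^{-k}$, using $m^kW_{-i}$ in place of $W_{-i}$, and otherwise run concealed bisection with $g_i=0$. Payments rescaled on rare events are used in a similar way by \citet{BKS2015}.}

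\section{Future Work}

Our lower bounds require an efficient allocation at every chance realization. They leave open what information design can save when a small loss of welfare is tolerated. The factor $\log^2B$ between the upper and lower bounds also remains to be closed.

The positive results need an administrator who is trusted to keep bids secret. It would be useful to know how much of the saving survives when some reports leak. Finally, Proposition \ref{prop:cost} makes no use of payments or of substitutes, and it may help to determine the least elicitation in dominant-strategy matching and voting.

\newpage
\singlespacing
\begin{thebibliography}{}

\bibitem[Ausubel(2004)]{Ausubel2004}
Ausubel, L.~M. (2004). An Efficient Ascending-Bid Auction for Multiple Objects. {\em American Economic Review\/}~{\em 94}, 1452--1475.

\bibitem[Ausubel(2006)]{Ausubel2006}
Ausubel, L.~M. (2006). An Efficient Dynamic Auction for Heterogeneous Commodities. {\em American Economic Review\/}~{\em 96}, 602--629.

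\bibitem[Babaioff et~al.(2015)]{BKS2015}
Babaioff, M., R.~Kleinberg, and A.~Slivkins (2015). Truthful Mechanisms with Implicit Payment Computation. {\em Journal of the ACM\/}~{\em 62}, Article 10.

\bibitem[Battigalli et~al.(2020)]{BLM2020}
Battigalli, P., P.~Leonetti, and F.~Maccheroni (2020). Behavioral Equivalence of Extensive Game Structures. {\em Games and Economic Behavior\/}~{\em 121}, 533--547.

\bibitem[Bronshtein(1976)]{Bronshtein1976}
Bronshtein, E.~M. (1976). $\varepsilon$-Entropy of Convex Sets and Functions. {\em Siberian Mathematical Journal\/}~{\em 17}, 393--398.

\bibitem[Chew and Wang(2022)]{CW2022}
Chew, S.~H. and W.~Wang (2022). Information Design of Dynamic Mechanisms. arXiv preprint.

\bibitem[Dobzinski et~al.(2022)]{DRV2022}
Dobzinski, S., S.~Ron, and J.~Vondr\'ak (2022). On the Hardness of Dominant Strategy Mechanism Design. {\em Proceedings of STOC}. arXiv:2206.00334.

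\bibitem[Grigorieva et~al.(2007)]{GHMV2007}
Grigorieva, E., P.~J.-J. Herings, R.~M\"uller, and D.~Vermeulen (2007). The Private Value Single Item Bisection Auction. {\em Economic Theory\/}~{\em 30}, 107--118.

\bibitem[Fadel and Segal(2009)]{FS2009}
Fadel, R. and I.~Segal (2009). The Communication Cost of Selfishness. {\em Journal of Economic Theory\/}~{\em 144}, 1895--1920.

\bibitem[Hajek(2008)]{Hajek2008}
Hajek, B. (2008). Substitute Valuations: Generation and Structure. {\em Performance Evaluation\/}~{\em 65}, 789--803.

\bibitem[Haupt and Hitzig(2022)]{HH2022}
Haupt, A. and Z.~Hitzig (2022). Contextually Private Implementation. Working Paper.

\bibitem[Jerrum and Sinclair(1989)]{JS1989}
Jerrum, M. and A.~Sinclair (1989). Approximating the Permanent. {\em SIAM Journal on Computing\/}~{\em 18}, 1149--1178.

\bibitem[Lahaie and Lubin(2026)]{LL2026}
Lahaie, S. and B.~Lubin (2026). Iterative Vickrey Auctions via Linear Programming. arXiv:2507.03252.

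\bibitem[Mackenzie and Zhou(2022)]{MZ2022}
Mackenzie, A. and Y.~Zhou (2022). Menu Mechanisms. {\em Journal of Economic Theory\/}~{\em 204}, 105511.

\bibitem[Milgrom and Strulovici(2009)]{MS2009}
Milgrom, P. and B.~Strulovici (2009). Substitute Goods, Auctions, and Equilibrium. {\em Journal of Economic Theory\/}~{\em 144}, 212--247.

\bibitem[Miyashita et~al.(2026)]{MNO2026}
Miyashita, M., Y.~Nakamura, and N.~Okamoto (2026). Contingent Reasoning and the Design of Simple Auctions. arXiv:2612.30863.

\bibitem[Moriguchi et~al.(2020)]{MMTT2020}
Moriguchi, S., K.~Murota, A.~Tamura, and F.~Tardella (2020). Discrete Midpoint Convexity. {\em Mathematics of Operations Research\/}~{\em 45}, 99--128.

\bibitem[Murota(2003)]{Murota2003}
Murota, K. (2003). {\em Discrete Convex Analysis}. SIAM.

\bibitem[Nisan and Segal(2006)]{NS2006}
Nisan, N. and I.~Segal (2006). The Communication Requirements of Efficient Allocations and Supporting Prices. {\em Journal of Economic Theory\/}~{\em 129}, 192--224.

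\bibitem[Qiu(2026)]{Qiu2026}
Qiu, F.~V. (2026). The Hardness of Dominant Strategy Mechanism Design, Revisited. arXiv:2610.06773.

\bibitem[Rubinstein et~al.(2021)]{RSTWZ2021}
Rubinstein, A., R.~R. Saxena, C.~Thomas, S.~M. Weinberg, and J.~Zhao (2021). Exponential Communication Separations between Notions of Selfishness. {\em Proceedings of STOC}. arXiv:2012.14898.

\bibitem[Shioura and Tamura(2015)]{ST2015}
Shioura, A. and A.~Tamura (2015). Gross Substitutes Condition and Discrete Concavity for Multi-Unit Valuations: A Survey. {\em Journal of the Operations Research Society of Japan\/}~{\em 58}, 61--103.

\bibitem[Wang and Zheng(2025)]{WZ2025}
Wang, W. and Z.~Zheng (2025). On the Dominance of Truth-Telling in Gradual Mechanisms. Working Paper.

\end{thebibliography}

\newpage
\appendix
\renewcommand\thesection{Appendix \Alph{section}}
\onehalfspacing

\section{Substitutes Valuations}\label{sec:facts}

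We use two groups of results from \citet{Murota2003}.

\begin{itemize}
\item \textit{Closure} (Chapter 6). M$^\natural$-concavity is preserved by adding an affine function, by the reflection $x\mapsto M-x$, by restriction to a box, and by aggregation. The aggregate of $v$ and $v'$ is $x\mapsto\max\{v(y)+v'(y'):y+y'=x\}$. A sum $\sum_Sf_S(\sum_{j\in S}x_j)$ is M$^\natural$-concave if each $f_S$ is concave and any two of the sets $S$ are nested or disjoint.
\item \textit{Conjugacy} (Theorems 7.7 and 8.12). If $v$ is integer-valued and M$^\natural$-concave on a finite box, its indirect utility $V$ satisfies \eqref{eq:mid} on $\ZZ^k$, and $v(x)=\min_{p\in\ZZ^k}[V(p)+p\cdot x]$ for every $x$ in the box.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:prices}]
The first part is conjugacy.

For the second, conjugacy applied to the aggregate of all valuations shows that $\min L$ is the maximal welfare. The welfare of an allocation is at most $L(p)$, with equality exactly when every bundle is demanded at $p$. This characterizes the efficient allocations at a minimizer $p$. In such an allocation some agent holds a unit of good $j$, so $p_j\leq B$. Since $n\geq2$, some agent holds fewer than $m$ units, so $p_j\geq0$.

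For the third, we use the decomposition of \citet{MMTT2020}. Let $p+d$ be another point of the box and put $R=\|d\|_\infty$. For $t=1,\dots,R$, let $d^t_j$ equal $1$ if $d_j\geq t$, equal $-1$ if $-d_j\geq R+1-t$, and equal $0$ otherwise. Then $\sum_td^t=d$, and $d^t-d^{t'}\in\{0,1\}^k$ for $t<t'$. So the rounded midpoints of $y$ and $y+d^t+d^{t'}$ are $y+d^t$ and $y+d^{t'}$. By hypothesis, the set function $S\mapsto F(p+\sum_{t\in S}d^t)$ is therefore supermodular. Hence
\[F(p+d)-F(p)\geq\sum_t\,[F(p+d^t)-F(p)]\geq0.\qedhere\]
\end{proof}

\subsection*{Dented valuations}

All three lower bounds hide information in isolated dents of a quadratic valuation, in the spirit of the speckled valuations of \citet{Hajek2008}. Let
\[q(x)=\sum_{j=1}^kx_j^2+\Big(\sum_{j=1}^kx_j\Big)^2=\sum_{j=0}^kx_j^2.\]
Call $b\subseteq X$ \textit{sparse} if its members are at distance at least five from each other, and let $1_b$ be its indicator.

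\begin{proposition}\label{prop:dent}
If $b$ is sparse, then $-q-1_b$ is M$^\natural$-concave on $X$.
\end{proposition}

\begin{proof}
Let $x_j>y_j$. For each $l$ with $x_l<y_l$, put $x'=x-e_j+e_l$ and $y'=y+e_j-e_l$. Then
\[q(x)+q(y)-q(x')-q(y')=2(x_j-y_j-1)+2(y_l-x_l-1).\]
If this is positive for some $l$, it is at least $2\geq1_b(x')+1_b(y')$, and we are done. Otherwise $x_j-y_j=1$ and $y_l-x_l=1$ for every eligible $l$.

If there is one eligible $l$, then $x'=y$ and $y'=x$. If there are two, the four resulting bundles are distinct and within distance four of each other, so at most one lies in $b$. If there are three or more, at most one of the bundles $x'$ and at most one of the bundles $y'$ lie in $b$. In the last two cases some $l$ has $x',y'\notin b$, which gives the required inequality.
\end{proof}

\subsection*{Two active agents}

In \ref{sec:all} and \ref{sec:public}, agents $3,\dots,n$ have the zero valuation. We describe the types of agents 1 and 2 by integer-valued M$^\natural$-concave functions $v$ and $w$ of \textit{agent 1's} bundle. They stand for the valuations
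\[x\mapsto\lfloor B/2\rfloor\,|x|+v(x)-v(0)\qquad\text{and}\qquad y\mapsto\lfloor B/2\rfloor\,|y|+w(M-y)-w(M).\]
All functions used are bounded in absolute value by a fixed polynomial in $km$. For $C$ large enough, these valuations are therefore strictly increasing members of the type space. An efficient allocation gives agent 1 a maximizer of $v+w$ and gives agent 2 the rest. Differences between two types of the same agent are preserved up to a constant, so the first part of Proposition \ref{prop:switch} applies directly in this notation.

\section{The Lower Bound for Every Information Flow}\label{sec:all}

Let $k\geq2$ and $D=40km$, and let $G$ be admissible. Agent 1 has the types $v_b=-D(q+1_b)$ with $b$ sparse. Given $P\subseteq\Theta_1$, call a bundle \textit{open} if it belongs to some $b$ with $v_b\in P$, and \textit{closed} otherwise. Call it \textit{clear} if all bundles within distance two of it are open. We show that the likelihood is nearly constant along paths of clear bundles.

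\subsection*{The types of agent 2}

A \textit{triangle} is a subset of $X$ of the form $\{c,c+e_j,c+e_l\}$ or $\{c,c-e_j,c-e_l\}$, where $j$ and $l$ are distinct goods. Its two-element subsets are \textit{sides}. For a triangle $T$ and a function $\alpha:T\to\{1-D,\dots,0\}$, we construct a type $w_{T,\alpha}$ with
\[w_{T,\alpha}-Dq=\alpha\ \text{ on }T,\qquad w_{T,\alpha}-Dq\leq-2D\ \text{ off }T.\]

Let $A$ be the integer affine function of $(x_j,x_l)$ that equals $Dq+\alpha$ on $T$. For each of the forms $x_1,\dots,x_k$ and $x_j+x_l$, take the distance from its value at $x$ to the interval spanned by its values on $T$. Let $\psi(x)$ be the sum of these distances. Then $\psi=0$ on $T$ and $\psi\geq1$ elsewhere. Set $w_{T,\alpha}=A-H\psi$, with $H=2D+\max_X|A-Dq|$. This function is M$^\natural$-concave by closure.

Say that $w_{T,\alpha}$ \textit{tests} the side $\{x,y\}$ of $T=\{x,y,z\}$ if $\alpha(z)<\min\{\alpha(x),\alpha(y)\}$. A sparse set contains at most one member of $T$. So against such a type, efficiency gives agent 1 the bundle $x$ when $y\in b$, and the bundle $y$ when $x\in b$.

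\subsection*{Likelihoods near open bundles}

Fix an information set $\hh$ of agent 1, and define open bundles with respect to $\Theta_1(\hh)$.

\textit{If $x$ and $y$ are open, all types testing $\{x,y\}$ have the same likelihood.} Take $v_b,v_{b'}\in\Theta_1(\hh)$ with $y\in b$ and $x\in b'$. Take two testing types with parameters $\alpha,\alpha'$ and likelihoods $r,r'$. The first part of Proposition \ref{prop:switch}, applied with $v_b$ and $v_{b'}$ in both orders, gives
\[(r-r')\big[(\alpha(x)-\alpha(y))-(\alpha'(x)-\alpha'(y))\big]=0.\]
So $r=r'$ if the bracket is nonzero. If it is zero, compare both types with a third testing type that has a different value of $\alpha(x)-\alpha(y)$. Denote the common likelihood by $r_{xy}$.

\textit{If all members of a triangle $\{x,y,z\}$ are open, then}
\begin{equation}\label{eq:triangle}
(D-4)\,r_{xz}\leq(D-2)\,r_{xy}.
\end{equation}
Let $\alpha=(0,-1,-2)$ and $\alpha'=(0,1-D,2-D)$ on $(x,y,z)$. The first type tests $\{x,y\}$ and the second tests $\{x,z\}$. When $y\in b$, both lead to the bundle $x$. When $x\in b'$, the first leads to $y$ and the second to $z$. Their difference is $(0,D-2,D-4)$ on $(x,y,z)$, so Proposition \ref{prop:switch} gives \eqref{eq:triangle}.

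Call the sets $\{x,x\pm e_j\}\subseteq X$ the \textit{axis sides} at $x$. They are sides because $k\geq2$. \textit{If $x$ is clear, any two axis sides at $x$ are linked by at most three applications of \eqref{eq:triangle}.} Two axis sides of the same sign lie in a common triangle. For $j\neq l$, the sides $\{x,x+e_j\}$ and $\{x,x-e_l\}$ each share a triangle with $\{x,x+e_j-e_l\}$. Finally, $\{x,x+e_j\}$ and $\{x,x-e_j\}$ are linked through an axis side for another good, by combining these two cases.

\subsection*{Applying Proposition \ref{prop:cost}}

For each $x\in X$, choose a type $\theta_x$ that tests an axis side at $x$ and whose $\alpha$ has its unique maximum at $x$. These types are distinct. Let $\Xi=\{\theta_x:x\in X\}$.

We use a canonical-path count as in \citet{JS1989}. The \textit{standard path} from $x$ to $y$ corrects coordinates $1,\dots,k$ in this order by unit steps. Put $\theta_x$ outside $E(P)$ exactly when, for more than half of all $y\in X$, the standard path from $x$ to $y$ consists of clear bundles. The set $E(P)$ grows as $P$ shrinks, and $E(\Theta_1)=\varnothing$ because singletons are sparse.

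For the first condition, let $\theta_x,\theta_{x'}\notin E(\Theta_1(\hh))$. Some $y$ is joined to both $x$ and $x'$ by clear standard paths. This gives a walk from $x$ to $x'$ through at most $2km+1$ clear bundles. The sides tested by $\theta_x$ and $\theta_{x'}$ are thus linked by at most $3(2km+1)\leq9km$ applications of \eqref{eq:triangle}. The first condition follows from
\[\Big(1+\frac2{D-4}\Big)^{9km}\leq e^{18/38}<2.\]

For the second condition, let $P$ be agent 1's final report in a play against $\theta_x$. The allocation chosen is efficient for every type in $P$. So the two ends of the side tested by $\theta_x$ cannot both be open. Hence $x$ is not clear, and $\theta_x\in E(P)$.

For the third condition, let $K=(2k+1)^4$. A ball of radius four contains at most $K$ bundles, and a ball of radius eight at most $K^2$. Mark each bundle independently with probability $1/K$, and let $b$ consist of the marked bundles with no other mark within distance four. Let $\mu$ be the distribution of $v_b$. Each bundle lies in $b$ with probability at least $K^{-1}(1-1/K)^{K-1}\geq1/(3K)$. These events are mutually independent for bundles at distance at least nine from each other.

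Suppose $|E(P)|\geq|X|/5$. Then at least $|X|^2/10$ standard paths contain a bundle that is not clear. A bundle lies on at most $k(m+1)^{k+1}$ standard paths, because lying on the $j$th leg determines $k-1$ of the $2k$ coordinates of the endpoints. So at least $(m+1)^{k-1}/(10k)$ bundles are not clear, and at least $(m+1)^{k-1}/(10kK)$ are closed. Greedily choose a fraction at least $K^{-2}$ of the closed bundles, at distance at least nine from each other. If $v_b\in P$, then $b$ avoids all of them. Hence
\[\mu(P)\leq2^{-s},\qquad s=\frac{(m+1)^{k-1}}{30kK^4}.\]
Proposition \ref{prop:cost} gives the bound in the second part of the theorem.

\section{The Lower Bound for Three Agents}\label{sec:three}

Let $n\geq3$ and let $G$ be $\varepsilon$-Vickrey. Agents $4,\dots,n$ have the zero valuation. Put
\[m'=\Big\lfloor\frac{\min\{m,\varepsilon^{-1/2}\}}{15k}\Big\rfloor.\]
We may assume $m'\geq20$, since otherwise the bound of one bit suffices. Set
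\[u=\lceil m/m'\rceil,\qquad D=\lfloor B/(8km')\rfloor,\qquad H=\lfloor B/2\rfloor.\]
Then $u\leq2m/m'$ and
\begin{equation}\label{eq:gap}
uD\geq\frac{mB}{16k(m')^2}\geq12\,\varepsilon mB.
\end{equation}
Let $Y$ be the set of vectors whose coordinates are positive multiples of five not exceeding $m'/4$. Thus $|Y|=\lfloor m'/20\rfloor^k$, and $ux_j\leq m/2$ for all $x\in Y$.

\subsection*{Types and payments}

For $b\subseteq Y$, define
\[f_b(x)=D\,\big[4km'|x|-q(x)-1_b(x)\big]\quad\text{on }\{0,\dots,m'\}^k.\]
This is M$^\natural$-concave by Proposition \ref{prop:dent}. Its marginal values lie between $D$ and $(4km'-1)D$, hence strictly between $0$ and $H$.

The type $v_b$ of agent 1 is the aggregate of $u$ copies of $f_b$, restricted to $X$. Its marginal values lie in the same range, as is seen by adding a unit to, or removing a unit from, an optimal division among the copies. By conjugacy, each $x\in Y$ is demanded by $f_b$ at some price. Equal division of $ux$ among the copies is therefore optimal, so $v_b(ux)=uf_b(x)$.

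Let $a^2=(\lfloor m/2\rfloor,\dots,\lfloor m/2\rfloor)$ and $a^3=M-a^2$. For $i\in\{2,3\}$ and $x\in Y$, define the type
\[w^i_x(z)=H\sum_{j=1}^k\big[\min\{z_j,a^i_j\}+\min\{z_j,m-ux_j\}\big].\]
Its marginal value for good $j$ is $2H$ up to $a^i_j$ units, then $H$ up to $m-ux_j$ units, and then zero.

At every profile $(v_b,w^2_x,w^3_y)$, the unique efficient allocation gives $a^2$ to agent 2 and $a^3$ to agent 3. Without agent 2, it is optimal to give $M-uy$ to agent 3 and $uy$ to agent 1. The case without agent 3 is symmetric. So the Vickrey payments of agents 2 and 3 have the form
\begin{equation}\label{eq:payments}
\gamma_2(y)-uD\,1_b(y)\qquad\text{and}\qquad\gamma_3(x)-uD\,1_b(x),
\end{equation}
where $\gamma_2$ and $\gamma_3$ do not depend on $b$.

\subsection*{Applying Proposition \ref{prop:cost}}

Let $\Xi=Y\times Y$ index the types of agents 2 and 3. Let $\mu$ be the distribution of $v_b$ for a uniformly random $b\subseteq Y$. Call $x\in Y$ \textit{settled} in $P$ if $1_b(x)$ is the same for all $v_b\in P$. Let $E(P)$ consist of the pairs with at least one settled member. This set grows as $P$ shrinks, and $E(\Theta_1)=\varnothing$.

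Suppose $y$ is unsettled in $\Theta_1(\hh)$, and take $v_b,v_{b'}\in\Theta_1(\hh)$ with $y\in b'\setminus b$. Let agent 3 have index $y$. By \eqref{eq:gap} and \eqref{eq:payments}, replacing $v_b$ by $v_{b'}$ lowers agent 2's realized payment by between $\frac56uD$ and $\frac76uD$, whatever her own index. The second part of Proposition \ref{prop:switch} gives $r_{(x,y)}(\hh)\leq\frac75r_{(x',y)}(\hh)$ for all $x,x'$. Symmetrically, $r_{(x',y)}(\hh)\leq\frac75r_{(x',y')}(\hh)$ when $x'$ is unsettled. Since $(7/5)^2<2$, the first condition holds.

At a terminal history reached against $(x,y)$, agent 2's payment is within $\varepsilon mB$ of her Vickrey payment for every type in agent 1's final report. Since $uD>2\varepsilon mB$, the index $y$ is settled. This is the second condition.

Finally, if $|E(P)|\geq|Y|^2/5$, then at least $|Y|/10$ members of $Y$ are settled, so $\mu(P)\leq2^{-|Y|/10}$. By Proposition \ref{prop:cost}, the cost is at least $|Y|/20=\Omega(\min\{m,\varepsilon^{-1/2}\}^k)$.

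\section{The Lower Bound for Public Bids}\label{sec:public}

Like \citet{DRV2022}, we examine the first round in which anything is revealed. The argument uses only the allocation, so it covers every payment rule. Let $G$ be admissible with public bids. We may assume that $m$ is large relative to $k$, and in particular that $m\geq100k$.

Let $D=10$, let $\one=(1,\dots,1)$, and let $c=\lfloor m/2\rfloor\one$. In the notation for two active agents, consider the types
\begin{align*}
v_{b,\delta}(x)&=\delta\cdot x-Dq(x)-D1_b(x),&&b\text{ sparse},\quad\|\delta\|_\infty\leq5kD,\\
w_\tau(x)&=\tau\cdot x,&&\|\tau-D\nabla q(c)\|_\infty\leq Dm/4,
\end{align*}
where $\delta,\tau\in\ZZ^k$. The solution of $D\nabla q(\xi)=\lambda$ is
\[\xi(\lambda)=\frac1{2D}\Big(\lambda-\frac{\sum_j\lambda_j}{k+1}\,\one\Big).\]
Up to a constant, welfare at $x$ equals $-Dq(x-\xi(\delta+\tau))-D1_b(x)$.

Write $x(v,w)$ for the bundle that $G$ gives to agent 1. We have $\|\xi(\delta+\tau)-c\|_\infty\leq m/4+5k$, so $\xi(\delta+\tau)\in[0,m]^k$. Rounding this point gives a bundle $x$ with $q(x-\xi(\delta+\tau))\leq k^2$. Therefore
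\begin{equation}\label{eq:near}
\|x(v_{\varnothing,\delta},w_\tau)-\xi(\delta+\tau)\|_\infty\leq k.
\end{equation}

By \eqref{eq:near}, these profiles do not all receive the same allocation. Consider the first history at which they do not all play alike. Say that an agent \textit{separates} two of her types if they act differently there, and \textit{pools} them otherwise. If agent 1 separates $v,v'$ and agent 2 pools $w,w'$, then
\begin{equation}\label{eq:public}
(v-v')\big(x(v,w)\big)\geq(v-v')\big(x(v',w')\big).
\end{equation}
Indeed, agent 2 sees agent 1's action, so she can continue as $w$ after the action of $v$ and as $w'$ after the action of $v'$. Adding agent 1's two incentive constraints gives \eqref{eq:public}. The same holds with the agents' roles reversed.

\textit{Agent 1 separates some pair.} Otherwise agent 2 does, so she separates $w_{\tau+e_j}$ from $w_\tau$ for some $\tau$ and $j$. Put $v^\pm=v_{\varnothing,\pm5kDe_j}$. Then \eqref{eq:public} for agent 2 gives $x_j(v^-,w_{\tau+e_j})\geq x_j(v^+,w_\tau)$. But $\xi_j$ is larger at the second profile by at least $(10kD-1)/(4D)>2k$, contradicting \eqref{eq:near}.

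The graph that joins each $v_{b,\delta}$ to the types $v_{\varnothing,\delta\pm e_j}$ is connected. So agent 1 separates some $v=v_{b,\delta}$ from some $v'=v_{\varnothing,\delta'}$ with $\delta'=\delta\pm e_j$. Fix this pair and this good $j$. Call $x$ \textit{usable} if $\|x-c\|_\infty\leq m/(40k)$ and neither $x$ nor $x+e_j$ lies in $b$. For a usable $x$, set
\[\tau^\pm=D\nabla q(x+e_j/2)-\delta\pm2e_j.\]
These are integer vectors within $Dm/10+8kD\leq Dm/4$ of $D\nabla q(c)$ in the sup norm.

Let agent 1 have any sparse set $b''$ and linear term $\delta$ or $\delta'$. Against $w_{\tau^\pm}$, welfare at $y$ is, up to a constant,
\[-Dq(y-x-e_j/2)\pm t\,(y_j-x_j-1/2)-D1_{b''}(y)\qquad\text{for some }t\in\{1,2,3\}.\]
The value of $q$ in this expression is $1/2$ at $y=x$ and $y=x+e_j$. At every other bundle it is at least $3/2$ and at least $|y_j-x_j-1/2|$. Two conclusions follow. If neither $x$ nor $x+e_j$ lies in $b''$, then $\tau^-$ leads to $x$ and $\tau^+$ leads to $x+e_j$. If one of them lies in $b''$, then both $\tau^-$ and $\tau^+$ lead to the other.

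\textit{Agent 2 separates $w_{\tau^+}$ from $w_{\tau^-}$ for every usable $x$.} Otherwise \eqref{eq:public}, applied with these two types in both orders, gives $(v-v')(x)=(v-v')(x+e_j)$. But these numbers differ by one.

\textit{Agent 1 separates $v_{b_1,\delta}$ from $v_{b_2,\delta}$ whenever $x\in b_1$ and $x+e_j\in b_2$ for a usable $x$.} Otherwise \eqref{eq:public} for agent 2 gives $x_j(v_{b_2,\delta},w_{\tau^+})\geq x_j(v_{b_1,\delta},w_{\tau^-})$, which says $x_j\geq x_j+1$.

Take the points $x\in c+10\ZZ^k$ with $\|x-c\|_\infty\leq m/(40k)-2$. There are $\nu=\Omega(m^k)$ of them. Since $b$ is sparse, at least one of $x$ and $x+2e_j$ is usable for each. This gives $\nu$ usable bundles at distance at least eight from each other. Choosing either $x$ or $x+e_j$ for each of these usable bundles $x$ produces $2^\nu$ sparse sets. Agent 1 separates all the corresponding types with linear term $\delta$ from one another. She thus has at least $2^\nu$ actions at this history, and the cost is at least $\nu=\Omega(m^k)$.

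\end{document}
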